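# Asymptotic integrality of the large-capacity air traffic cell transmission model under random demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Cao and Sun sought to show that the linear relaxation of the Large-Capacity Cell Transmission Model solves its integer program. For fixed demand this fails, however large the capacities are. We prove that it holds asymptotically when flights are independently uncertain, on every airspace and at every level of congestion. Suppose that all restricted capacities are at least $B$, that nearly certain flights take up at most half of any capacity, and that each flight can avoid all restrictions at a cost of at most $\kappa$ periods. Let $\ell$ be a logarithm of the route length, $\kappa$, $B$ and the inverse mean delay. When $B\gg\kappa^4\ell^3$, one linear program and a rounding step give an integer plan that violates no capacity. Its expected delay is within a factor $1+O(\kappa(\ell^3/B)^{1/4})$ of the expected relaxed optimum. This rate is optimal up to a constant, already for $\kappa=3$. If the costs are also independently perturbed, for instance by truncated Gaussian noise, then the relaxation splits only a vanishing share of the flights that it delays. The results are asymptotic, and the constants are large.

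*Keywords:* Air traffic flow management; Cell transmission model; Integrality gap; Random demand; Randomized rounding

## 1. Introduction

Air traffic flow management assigns delays to flights so that no sector holds more aircraft than its controllers can handle. At national scale this is a very large integer program, and practical methods rest on its linear relaxation. Since a fraction of an aircraft cannot be held, these methods depend on the relaxation being close to the integer problem.

Experience suggests that it is close. Bertsimas and Stock Patterson (1998) proved their formulation NP-hard, yet found that its relaxation was very often integral. Ganu (2008) repeated this observation and noted that the known polyhedral results do not guarantee it. Bertsimas et al. (2011) and Balakrishnan and Chandran (2014) solved national instances with richer controls, including rerouting.

General theory does not control the gap relative to the delay. Randomized rounding for packing programs (Raghavan and Thompson, 1987; Srinivasan, 2001) loses a small fraction of *all* flights, which may far exceed the number that need to be delayed. Discrepancy methods (Beck and Fiala, 1981; Guo et al., 2026) allow capacities to be exceeded. Bounds of Shapley–Folkman type (Aubin and Ekeland, 1976) grow with the number of coupling constraints. Small gaps are known for random integer programs (Dyer and Frieze, 1989; Borst et al., 2023), but there the matrix follows a prescribed distribution and has far fewer rows than columns.

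Sun and Bayen (2008) introduced the *Large-Capacity Cell Transmission Model*, CTM(L), and Sun et al. (2011) solved its relaxation by dual decomposition. Wei et al. (2013) proposed total unimodularity as the reason that this relaxation yields integer optima. Section 3.2 shows that this property fails. Their question remains: in what sense does the relaxation of a large-capacity model solve the integer problem?

We answer it using the uncertainty of departures. The airspace, the schedule and the level of congestion may be chosen by an adversary. We require that flights be independently uncertain, that restricted capacities be at least $B$, and that each flight have a way to avoid all restrictions at cost at most $\kappa$. With $\ell$ the logarithmic parameter in Eq. (4), we prove the following for sufficiently large $B$.

- The expected integer delay is within a factor $1+O(\kappa(\ell^3/B)^{1/4})$ of the expected relaxed delay. A polynomial-time algorithm attains this factor and meets every capacity (Theorem 1).
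- If costs are also independently perturbed, with a regular lower tail, then the relaxation splits only a vanishing share of the flights it delays. This holds for every optimal solution, extreme or not (Theorem 3).
- For $\kappa=3$ the rate $(\ell^3/B)^{1/4}$ is attained. Thus, for bounded $\kappa\ge3$, the scale at which capacity becomes large enough is $\ell^3$ (Theorem 4).

To our knowledge these are the first guarantees of this kind for arbitrary airspaces. The main new step is Theorem 2. It shows that lowering *all* capacities by order $\sqrt{B/\ell}$ multiplies the expected number of displaced flights by at most four, up to a negligible term.

The other tools are known. We use rounding with alteration (Srinivasan, 2001) after tightening the constraints (compare Vujanic et al., 2016), and the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). Theorem 3 combines the threshold argument of the isolation lemma (Mulmuley et al., 1987) with the sparsification used for margin bounds by Schapire et al. (1998).

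Section 2 describes the model. Section 3 formulates the optimization problem and bounds its integrality gap. Section 4 counts the fractional flights, Section 5 gives the matching lower bound, and Section 6 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2. CTM(L) with random demand

### 2.1. Network and dynamics

A *path* is a sequence of cells $0,\dots,N-1$, each lying in one sector. In each period an aircraft advances one cell or is held. With counts $x_k(t)$, holding controls $u_k(t)$ and departures $d(t)$, the dynamics on a path are

$$
\begin{aligned}
x_0(t)&=d(t)+u_0(t-1),\\
x_k(t)&=x_{k-1}(t-1)-u_{k-1}(t-1)+u_k(t-1),\qquad 0\le u\le x.
\end{aligned}\tag{1}
$$

A *slot* is a sector and a period in which the sector's aircraft count is restricted. There are finitely many slots. Slot $r$ has an integer capacity $v_r\ge B$.

The cost is the total holding, or *delay*. When all flights land within the horizon, it differs from total travel time by a nonnegative constant. A relative guarantee for delay is therefore stronger than the same guarantee for travel time.

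### 2.2. Flight options

Eq. (1) describes a flow in a time-expanded network, so a solution decomposes into trajectories of individual flights. We call these trajectories *options*. An option $o$ has a cost $c(o)$ and uses a set of slots. We need three properties of each flight $f=1,\dots,n$.

- **(O1)** It has a *nominal* option of cost 0, whose set of slots is $R_f$. Every other option costs at least 1.
- **(O2)** It has an *escape* option, which uses no slot and costs at most $\kappa$, where $\kappa\ge1$.
- **(O3)** It has finitely many options, which together use at most $L$ slots, where $L\ge1$.

The escape may be a cancellation, a route around the restricted airspace, or a ground hold that outlasts the restrictions. If departure cells are unrestricted, holding until the end of the horizon $T$ always gives $\kappa\le T$.

Trajectories with more than $\kappa$ holds are worse than the escape and can be omitted. Hence $L=(\kappa+1)N$ suffices for paths of at most $N$ cells.

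### 2.3. Random demand

The flights are random, and the planner sees them before choosing a plan. Fix $\alpha\in(0,1)$. We assume:

- **(D1)** The nominal sets $R_1,\dots,R_n$ are independent.
- **(D2)** For each slot $r$, at most $v_r/2$ flights have $\Pr(r\in R_f)>1-\alpha$.

For example, take any schedule and perturb the ready times independently. If each ready time is uniform on a window at least twice as long as the flight's stay in any one sector, then (D2) holds with $\alpha=1/2$. It also holds if each flight is independently absent with probability $\alpha$, in which case $R_f=\emptyset$.

No relation between expected demand and capacity is assumed. The counts in different slots may be strongly correlated.

## 3. Problem formulation and asymptotic exactness

### 3.1. Integer programming formulation

For capacities $w\ge0$, the relaxation is

$$
\begin{aligned}
\mathrm{LP}(w)=\min\ &\sum_{f,o}c(o)z_{fo}\\
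\text{s.t. }&\sum_o z_{fo}=1\ \text{ for all } f,\qquad
\sum_f\sum_{o\text{ uses }r}z_{fo}\le w_r\ \text{ for all } r,\qquad z\ge0 .
\end{aligned}\tag{2}
$$

Requiring $z$ to be integral gives $\mathrm{IP}(w)$. For CTM(L), problem (2) is solved in polynomial time through the compact form (1).

For prices $\pi\ge0$, write $\pi(A)=\sum_{r\in A}\pi_r$ and $|\pi|=\sum_r\pi_r$. Let $\pi(o)$ be the total price of the slots used by $o$. Duality gives

$$
\mathrm{LP}(w)=\max_{\pi\ge0}\Big\{\sum_f\min_o\big(c(o)+\pi(o)\big)-w\cdot\pi\Big\}.\tag{3}
$$

Put $Z=\mathbb E\,\mathrm{LP}(v)$. If $Z=0$, the nominal plan is almost surely feasible, so we assume $Z>0$. Let $\delta=Z/n$ be the mean relaxed delay per flight. Throughout, $\ell$ is any number with

$$
\ell\ge\max\{1,\ \ln(\kappa LB/\delta)\}.\tag{4}
$$

Since $\delta\le\kappa$, this implies

$$
e^{\ell}\ge LB,\qquad \kappa nLe^{-\ell}\le Z/B.\tag{5}
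$$

The letter $C$ denotes constants that depend only on $\alpha$. For a scalar $s$, the vector $v-s$ has entries $v_r-s$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $W$ is a sum of independent centered variables, each bounded by $b$ in absolute value, and $\operatorname{Var}W\le V$, then

$$
\Pr(W\ge t)\le\exp\Big(-\frac{t^2}{2V+2bt/3}\Big)\qquad(t>0).\tag{6}
$$

### 3.2. Fixed demand

A routine embedding of set cover shows that large capacities alone do not close the gap.

**Proposition 1.** *For every $B\ge1$ there is a deterministic CTM(L) instance in which all slots have capacity $B$, with $\mathrm{LP}=3/2$ and $\mathrm{IP}=2$. Approximating the integer delay within any constant factor is NP-hard, even when $\kappa=1$ and $B\ge L$.*

**Proof.** Take sectors $1,\dots,M$, and restrict sector $r$ only in period $3r$, with capacity $B$. Use a sufficiently long horizon.

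For $A\subseteq\{1,\dots,M\}$, a *light flight for $A$* is ready at time 0 on a path with cells $0,\dots,3M$. Cell $3r$ lies in sector $r$ when $r\in A$, and all other cells lie in unrestricted sectors. Its nominal set is $A$, and one hold in cell 0 is an escape.

Consider a set system in which every element lies in between 1 and $B+1$ sets. Create a light flight for each set. Add light flights for singletons until every slot has nominal count $B+1$. The held flights must cover all slots, and every cover gives a feasible plan. A singleton can be replaced by an original set containing it. Hence IP and LP are the integer and fractional cover numbers.

The three pairs of a three-element set give the values 2 and $3/2$. For the second claim, take $B$ to be the larger of $M$ and the number of sets. Set cover is NP-hard to approximate within any constant factor (Dinur and Steurer, 2014). □

Unrestricted counts can be given the redundant capacity $n$, so this example contradicts Theorem 2 of Wei et al. (2013). The error lies in their Lemma 1. Adding one row to another need not preserve total unimodularity: doing so twice in an identity matrix creates an entry 2.

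### 3.3. Rounding and the integer optimum

**Theorem 1.** *Assume (O1)–(O3), (D1) and (D2). If $B\ge C\kappa^4\ell^3$, then Algorithm 1 always returns an integer plan that meets every capacity, and*

$$
Z\le\mathbb E\,\mathrm{IP}(v)\le\mathbb E[\text{cost of the plan}]\le\Big(1+C\kappa\big(\ell^3/B\big)^{1/4}\Big)Z .
$$

**Algorithm 1.** Tighten, damp and round

1. Put $\eta=(\ell^3/B)^{1/4}$ and $\Delta=5\ell/\eta$. Compute an optimal solution $z$ of (2) with capacities $v-\Delta$.
2. Let $q_f$ be the weight of flight $f$ on its non-nominal options. Multiply its nominal weight by $1-\eta q_f$ and its other weights by $1-\eta$. Give the freed weight to its escape.
3. Draw one option for each flight, independently, using these weights.
4. Move every flight that uses an overloaded slot to its escape.

Step 4 guarantees feasibility. We first bound the cost for a fixed realization of the flights.

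**Lemma 1.** *If $\eta\le1$ and $\Delta\le B$, the expected cost of Algorithm 1 is at most $(1+2\kappa\eta)\mathrm{LP}(v-\Delta)+\kappa nLe^{-\ell}$.*

**Proof.** Step 2 frees weight at most $2\eta q_f$ from flight $f$. By (O1), $\sum_fq_f\le\mathrm{LP}(v-\Delta)$. The expected cost after Step 3 is therefore at most $(1+2\kappa\eta)\mathrm{LP}(v-\Delta)$.

Fix a slot $r$. Let $p_f$ and $p_f'$ be the weights with which $f$ uses $r$ before and after Step 2. We claim that

$$
p_f'(1-p_f')\le\frac2\eta\,(p_f-p_f').\tag{7}
$$

If $r\notin R_f$, then $p_f-p_f'=\eta p_f$, and (7) follows. If $r\in R_f$, then $p_f-p_f'\ge\eta q_fp_f$ and $1-p_f'\le1-(1-q_f)(1-\eta q_f)\le2q_f$. These again give (7).

Put $t=v_r-\sum_fp_f'$. Then $t\ge\Delta+\sum_f(p_f-p_f')$, so the count in slot $r$ has variance at most $2t/\eta$. Omitting one flight increases neither its mean nor its variance. By (6), the flights other than a given flight $f$ put at least $v_r$ aircraft in $r$ with probability at most

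$$
\exp\Big(-\frac{t^2}{4t/\eta+2t/3}\Big)\le e^{-\eta t/5}\le e^{-\ell}.
$$

Flight $f$ is moved in Step 4 only if this happens in one of its at most $L$ slots. Each move adds at most $\kappa$ to the cost. □

It remains to show that the tightening in Step 1 is cheap. This is where random demand is needed.

### 3.4. Stability under a loss of capacity

Let $K(w)$ be the fractional number of flights that must leave their nominal options:

$$
K(w)=\min\Big\{\sum_fy_f:\ \sum_{f:\,r\in R_f}(1-y_f)\le w_r\text{ for all }r,\ \ 0\le y\le1\Big\}.\tag{8}
$$

Properties (O1) and (O2) give

$$
K(w)\le\mathrm{LP}(w)\le\kappa K(w).\tag{9}
$$

With $g(t)=\min(1,t)$, duality gives

$$
K(w)=\max_{0\le\pi\le1}\Big\{\sum_fg(\pi(R_f))-w\cdot\pi\Big\}.\tag{10}
$$

The bound $\pi\le1$ loses nothing, because capping prices at 1 leaves the first sum unchanged.

**Theorem 2.** *Assume (O3), (D1) and (D2). Let $s=\alpha\sqrt{B/\ell}\,/4608$, and suppose $s\ge1$. Then*

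$$
\mathbb E\,K(v-s)\le4\,\mathbb E\,K(v)+nLe^{-\ell}.
$$

The proof takes optimal prices for the lower capacities and then redraws a small fraction $\varepsilon$ of the flights. Keeping only the prices of slots that are now overloaded gains an amount of order $\sqrt\varepsilon$. The prices were fitted to the old flights, but this costs only order $\varepsilon$. The following lemma, proved in Appendix A, controls that cost.

For a fixed price vector $\pi$, define

$$
\Gamma(\pi)=\sum_f\big[g(\pi(R_f))-\mathbb E\,g(\pi(R_f))\big],\qquad \Pi(\pi)=\sum_r\pi_r\sqrt{v_r}.
$$

When these functions are evaluated at random prices, the expectation inside $\Gamma$ is still taken with the prices held fixed.

**Lemma 2.** *Assume (O3) and (D1). Suppose that $\ell\le B$ and $\sum_f\Pr(r\in R_f)\le2v_r$ for all $r$. Then*

$$
\mathbb E\sup_{0\le\pi\le1}\big[\Gamma(\pi)-8\sqrt\ell\,\Pi(\pi)\big]\le2nLe^{-\ell}.
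$$

**Proof of Theorem 2.** Put $\varepsilon=\alpha/(192^2\ell)$, so that $s=\sqrt{\varepsilon\alpha B}/24$. We have $\varepsilon\le1/2$, $s\le B/4$ and $\ell\le B$. In the first three steps we also assume that $\sum_f\Pr(r\in R_f)\le2v_r$ for all $r$. The fourth step removes this assumption.

*Step 1: redrawing flights.* As functions of $R=(R_1,\dots,R_n)$, choose optimal solutions $y$ of (8) and $\pi$ of (10) for $w=v-s$.

Obtain $R'$ by replacing each $R_f$, independently with probability $\varepsilon$, by an independent copy. Then $R'$ has the same distribution as $R$. Let $K'$ denote (8) for $R'$.

For a set of slots $A$, put $h(A)=1/\max(1,\pi(A))$, so that $h(A)\pi(A)=g(\pi(A))$. Define

$$
Y_r=\sum_{f:\,r\in R_f'}h(R_f'),\qquad \pi_r'=\pi_r\,\mathbf 1\{Y_r>v_r\}.
$$

Since $0\le\pi'\le\pi$, we have $g(\pi'(A))\ge h(A)\pi'(A)$ for every $A$. Substituting $\pi'$ in (10) gives $K'(v)\ge\sum_r\pi_r(Y_r-v_r)^+$. Equivalently,

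$$
2K'(v)\ge\sum_r\pi_r(Y_r-v_r)+\sum_r\pi_r|Y_r-v_r|.\tag{11}
$$

The first sum equals $\sum_fg(\pi(R_f'))-v\cdot\pi$. Its conditional expectation given $R$ is

$$
\sum_fg(\pi(R_f))-\varepsilon\Gamma(\pi)-v\cdot\pi=K(v-s)-s|\pi|-\varepsilon\Gamma(\pi).\tag{12}
$$

*Step 2: fluctuation in a priced slot.* Condition on $R$, and let $\pi_r>0$. Complementary slackness gives $\sum_{f:\,r\in R_f}(1-y_f)=v_r-s$. It also gives $\pi(R_f)\le1$ whenever $y_f<1$.

Hence at least $3v_r/4$ flights have $r\in R_f$ and $h(R_f)=1$. By (D2), for at least $v_r/4$ of them an independent copy misses $r$ with probability at least $\alpha$.

Each such flight contributes 1 to $Y_r$ with probability at least $1/2$, and 0 with probability at least $\varepsilon\alpha$. The variance of its contribution is at least the product of these probabilities. Thus $Y_r$ is a sum of independent variables in $[0,1]$, with variance

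$$
V\ge\varepsilon\alpha v_r/8\ge1 .
$$

Let $W$ be $Y_r$ minus its conditional mean. Then $\mathbb EW^4\le3V^2+V\le4V^2$. Hölder's inequality gives $\mathbb E|W|\ge V^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt V/2$. Also $\mathbb E|W|\le2\,\mathbb E|Y_r-v_r|$ by the triangle inequality. Therefore

$$
\mathbb E\big[\,|Y_r-v_r|\ \big|\ R\big]\ge\sqrt{\varepsilon\alpha v_r}/12.\tag{13}
$$

*Step 3: comparing the gain and the loss.* Combining (11)–(13),

$$
2\,\mathbb EK(v)\ge\mathbb EK(v-s)+\mathbb E\Big[\frac{\sqrt{\varepsilon\alpha}}{12}\Pi(\pi)-s|\pi|-\varepsilon\Gamma(\pi)\Big].
$$

Since $v_r\ge B$, we have $s|\pi|\le\sqrt{\varepsilon\alpha}\,\Pi(\pi)/24$. Our choice of $\varepsilon$ gives $8\varepsilon\sqrt\ell=\sqrt{\varepsilon\alpha}/24$, so Lemma 2 yields

$$
\varepsilon\,\mathbb E\Gamma(\pi)\le\frac{\sqrt{\varepsilon\alpha}}{24}\,\mathbb E\Pi(\pi)+nLe^{-\ell}.
$$

It follows that

$$
\mathbb EK(v-s)\le2\,\mathbb EK(v)+nLe^{-\ell}.\tag{14}
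$$

*Step 4: arbitrary congestion.* Now let $y$ be optimal for $K(v)$, and put $\bar y_f=\mathbb E[y_f\mid R_f]$. Delete flight $f$ when $\bar y_f>1/2$. That is, let $R_f^\circ=\emptyset$ in this case and $R_f^\circ=R_f$ otherwise. The expected number of deleted flights is at most $2\,\mathbb EK(v)$.

Each $R_f^\circ$ depends only on $R_f$ and is contained in it. The new sets therefore satisfy (D1) and (D2). Moreover,

$$
\sum_f\Pr(r\in R_f^\circ)\le2\,\mathbb E\sum_{f:\,r\in R_f}(1-\bar y_f)=2\,\mathbb E\sum_{f:\,r\in R_f}(1-y_f)\le2v_r.
$$

Hence (14) applies to their value $K^\circ$. Finally, $K^\circ(v)\le K(v)$, and $K(v-s)$ is at most $K^\circ(v-s)$ plus the number of deleted flights. The theorem follows. □

Together with (5) and (9), Theorem 2 gives

$$
\mathbb E\,\mathrm{LP}(v-s)\le5\kappa Z.\tag{15}
$$

**Proof of Theorem 1.** We have $\Delta/s=23040\,\eta/\alpha$. For $C$ large enough, the hypothesis gives $s\ge1$, $\Delta\le s$ and $\kappa\eta\le1$. By (3), $\mathrm{LP}$ is convex in the capacities, so

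$$
\mathrm{LP}(v-\Delta)\le\mathrm{LP}(v)+\frac\Delta s\,\mathrm{LP}(v-s).
$$

Eq. (15) now gives $\mathbb E\,\mathrm{LP}(v-\Delta)\le(1+C\kappa\eta)Z$. Apply Lemma 1. By (5), its last term is at most $Z/B\le\eta Z$. □

## 4. The extent of the fractional solution

Call a flight *split* if some optimal solution of (2), with capacities $v$, gives positive weight to two of its options. A small integrality gap does not imply that few flights are split, as Section 5 will show. Here we prove that few are split when the costs are also perturbed.

An *action* is a single control applied to one flight, such as a hold in a given cell and period, or a cancellation. In addition to (O1)–(O3), we assume:

- **(P1)** Each flight has at most $L$ actions. Its options are distinct sets of at most $\kappa$ actions, and the nominal option is the empty set. Each action costs at least 1, and an option costs the sum over its actions.
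- **(P2)** Given the options of all flights, the action costs are independent. Each has an absolutely continuous distribution function $H$ with $H'\le\rho\,(H+e^{-\ell})$, where $\rho\ge1$.

Condition (P1) describes CTM(L) with holding costs specific to each flight. Condition (P2) holds with $\rho=\max(1,\sqrt{2\ell}/\sigma)$ for a Gaussian of standard deviation $\sigma$ conditioned to lie within $\sigma\sqrt{2\ell}$ of its mean. Indeed, with $b=\sqrt{2\ell}$, the standard normal density satisfies $\phi(x)\le\phi(-b)+b\int_{-b}^x\phi$ on $[-b,b]$.

**Theorem 3.** *Assume (O1)–(O3), (D1), (D2), (P1) and (P2). If $B\ge C\kappa^{12}\rho^4\ell^5$, then*

$$
\mathbb E[\text{number of split flights}]\le C\kappa\big(\rho^4\ell^5/B\big)^{1/6}Z .
$$

An optimal solution pays at most $\kappa$ for any flight. Hence $Z$ is at most $\kappa$ times the expected number of flights that are not wholly nominal. The theorem therefore bounds the split flights as a share of the *delayed* flights. It applies equally to the optimal solutions found by simplex, interior point and Dantzig–Wolfe methods.

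**Proof.** Set

$$
\eta=\kappa(\rho^4\ell^5/B)^{1/6},\qquad \varepsilon=\frac{\eta}{16\rho},\qquad \tau=\frac{\varepsilon^2}{52\kappa^2\ell}.
$$

The hypothesis gives $\kappa\eta\le1$, $\varepsilon\le1$ and $s\ge1$.

Let $\pi$ be optimal in (3) for capacities $v$. Using the same prices for $v-s$ shows that $\mathrm{LP}(v-s)\ge\mathrm{LP}(v)+s|\pi|$. By (15),

$$
\mathbb E|\pi|\le5\kappa Z/s.\tag{16}
$$

We show that prices with so small a sum can make few flights indifferent. Condition on the options. At most $nL$ slots can be used, and $\pi$ vanishes on the others. Discard any action that belongs to no option.

*Step 1: fixed prices.* For a price vector $p\ge0$ and an action $a$ of flight $f$, define

$$
\psi(o,p)=c(o)+\min(p(o),2\kappa),\qquad M_a(p)=\min_{o\not\ni a}\psi(o,p)-\min_{o\ni a}\psi(o,p),
$$

where the minima range over the options of $f$. The escape costs at most $\kappa$, so truncating the price at $2\kappa$ does not change the cheapest options.

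Call $a$ *undecided* if $|M_a(p)|\le\varepsilon$, and *taken* if $M_a(p)>\varepsilon$. Let $I_f(p)$ indicate that $f$ has an undecided action, and let $J_f(p)$ count its taken actions. Every taken action belongs to each cheapest option, so $J_f(p)\le\kappa$.

We can write $M_a(p)=\theta-c(a)$, where $\theta$ depends only on the other costs. Integrating (P2) gives

$$
H(\theta+\varepsilon)-H(\theta-\varepsilon)\le(e^{2\rho\varepsilon}-1)\big(H(\theta-\varepsilon)+e^{-\ell}\big)\le\frac\eta4\big(H(\theta-\varepsilon)+e^{-\ell}\big).
$$

Given the other costs, the left side is the probability that $a$ is undecided, and $H(\theta-\varepsilon)$ is the probability that it is taken. Summing over actions,

$$
\mathbb EI_f(p)\le\frac\eta4\big(\mathbb EJ_f(p)+Le^{-\ell}\big).
$$

For $I\in\{0,1\}$ and $0\le x\le1$ we have $e^{I-x}\le1+2I-x/2$. Hence $\mathbb Ee^{I_f(p)-\eta J_f(p)}\le1+Le^{-\ell}$. By independence across flights,

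$$
\mathbb E\exp\sum_f\big(I_f(p)-\eta J_f(p)\big)\le\exp(nLe^{-\ell}).\tag{17}
$$

*Step 2: all prices on a grid.* Let $G$ be the set of price vectors on the usable slots whose entries are nonnegative multiples of $\tau$. Then

$$
\sum_{p\in G}e^{-\ell|p|/\tau}\le(1-e^{-\ell})^{-nL}\le\exp(2nLe^{-\ell}).
$$

Multiply (17) by $e^{-\ell|p|/\tau}$ and sum over $G$. Bounding the supremum by the sum and applying Jensen's inequality gives

$$
\mathbb E\sup_{p\in G}\Big[\sum_f\big(I_f(p)-\eta J_f(p)\big)-\frac{\ell|p|}\tau\Big]\le3nLe^{-\ell}.\tag{18}
$$

*Step 3: rounding the optimal prices.* Round each $\pi_r$ independently to a neighboring multiple of $\tau$, preserving its mean. Call the result $\tilde\pi\in G$. For an option $o$, the error $\tilde\pi(o)-\pi(o)$ has independent centered terms bounded by $\tau$, and variance at most $\tau\pi(o)$.

If $\pi(o)\le3\kappa$, then (6) gives

$$
\Pr\big(|\psi(o,\tilde\pi)-\psi(o,\pi)|>\varepsilon/2\big)\le2e^{-\varepsilon^2/(26\kappa\tau)}=2e^{-2\kappa\ell}.
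$$

If $\pi(o)>3\kappa$, then $\psi$ changes only when the price falls by at least $\pi(o)/3$. This has probability at most $e^{-\pi(o)/(20\tau)}$, so the same bound holds.

Call a flight *good* if $\psi$ changes by at most $\varepsilon/2$ on all its options. By (P1) and (5), a flight has at most $(L+1)^\kappa\le e^{\kappa\ell}$ options. It is therefore good with probability at least $1-2e^{-\ell}$. All actions of a good flight satisfy $|M_a(\tilde\pi)-M_a(\pi)|\le\varepsilon$.

*Step 4: counting.* By complementary slackness, every optimal solution uses only options that are cheapest under $\pi$. A split flight has two such options. They differ in some action $a$, and then $M_a(\pi)=0$. Thus a good split flight has $I_f(\tilde\pi)=1$.

If an action of a good flight is taken under $\tilde\pi$, then $M_a(\pi)>0$. Every optimal solution pays for this action in full. Since actions cost at least 1,

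$$
\mathbb E\sum_fJ_f(\tilde\pi)\le Z+2\kappa ne^{-\ell}.
$$

Apply (18) at $p=\tilde\pi$, average over the options, and use $\mathbb E|\tilde\pi|=\mathbb E|\pi|$. This gives

$$
\mathbb E[\text{number of split flights}]\le\eta Z+\frac\ell\tau\,\mathbb E|\pi|+7nLe^{-\ell}.
$$

By (16), the middle term is at most $C\kappa^3\rho^2\ell^{5/2}Z/(\eta^2\sqrt B)=C\eta Z$. By (5), the last term is at most $7Z/B\le7\eta Z$. □

## 5. Sharpness on large-scale instances

The rate in Theorem 1, including the power of $\ell$, is attained with unit holding costs and without cancellations.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $m$ be a positive multiple of 12, and let $k$ be an integer with $\ln m\le k\le m/8$. There is a random CTM(L) instance with unit holding costs that satisfies (O1)–(O3), (D1), (D2) and (4), with*

$$
\alpha=1/2,\qquad\kappa=3,\qquad\ell=24k,\qquad km^2\le B\le2km^2,
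$$

*such that*

$$
\mathbb E\,\mathrm{IP}(v)\ge\Big(1+c_0\big(\ell^3/B\big)^{1/4}\Big)Z,\qquad \mathbb E[\text{number of split flights}]\ge c_0Z .
$$

As $k$ varies, $\ell$ ranges from order $\ln B$ to order $B^{1/3}$. At the upper end the relative gap stays bounded away from zero. The second inequality shows that Theorem 3 fails without perturbed costs.

The construction uses a standard probabilistic discrepancy bound, proved in Appendix A. Write $[m]=\{1,\dots,m\}$.

**Lemma 3.** *For $m$ and $k$ as above, there is a family $\mathcal S$ of at most $6e^{6k}$ subsets of $[m]$, each of size $m/2$, that is closed under complements and has the following properties.*

1. *For every $U\subseteq[m]$ with $m/4\le|U|\le3m/4$, some $S\in\mathcal S$ has $|U\cap S|\le|U|/2-\sqrt{km}/16$.*
2. *For every $i\ge2$, two members of $\mathcal S$ differ exactly by exchanging 1 and $i$.*

**Proof of Theorem 4.** The hypotheses force $m\ge36$.

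*The instance.* Put $Q=km^2$ and $B=Q+km+m/2$. List the family as $S_1,\dots,S_M$. As in Proposition 1, restrict sector $r$ only in period $3r$, with capacity $B$. For each $i\in[m]$, create a light flight for $\{r:i\in S_r\}$.

Add $2Q$ *heavy flights* on a path whose cells $3r-2$, $3r-1$ and $3r$ lie in sector $r$, for each $r$. Its cell 0 is unrestricted. Each heavy flight is independently ready at time 0 or time 3, with equal probability.

A heavy flight ready at time 3 uses no slot. One ready at time 0 uses all slots and needs three holds to avoid any of them. Three holds in cell 0 are an escape. Thus (O1)–(O3), (D1) and (D2) hold with $\kappa=3$, $L=M$ and $\alpha=1/2$.

Let $X$ count the heavy flights ready at time 0. Every slot has nominal excess $D=X-Q-km$. Holding $D^+$ heavy flights for three periods gives $\mathrm{LP}(v)\le3D^+$. Let $\mathcal E$ be the event $m/6\le D\le m/3$.

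*The relaxation on $\mathcal E$.* In a feasible solution, let $y_i$ be the non-nominal weight of light flight $i$. Let $b$ be the total weight that heavy flights ready at time 0 place on options avoiding some slot. The cost is at least $y([m])+3b$, and

$$
y(S)+b\ge D\qquad(S\in\mathcal S).\tag{19}
$$

Adding (19) for a set and its complement gives $y([m])+2b\ge2D$. On the other hand, holding a fraction $2D/m$ of each light flight for one period is feasible. Hence $\mathrm{LP}(v)=2D$.

Every optimal solution must then have $b=0$ and $y(S)=D$ for all $S\in\mathcal S$. By property 2, all $y_i$ equal $2D/m\in[1/3,2/3]$. So all $m$ light flights are split.

*The integer program on $\mathcal E$.* Let $U$ be the set of held light flights. There are three cases.

- If $|U|>3m/4$, the cost is at least $2D+m/12$.
- If $|U|<m/4$, then $b\ge D-|U|/2\ge m/24$. The cost is at least $(|U|+2b)+b\ge2D+m/24$.
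- Otherwise, property 1 and (19) give $|U|+2b\ge2D+\sqrt{km}/8$.

In every case, $\mathrm{IP}(v)-\mathrm{LP}(v)\ge\sqrt{km}/24$.

*Probabilities.* Put $P_j=\Pr(X=Q+j)$ and $P=P_{km}$. Then

$$
P_{j+1}/P_j=(Q-j)/(Q+j+1).
$$

This ratio is at most $1-1/m$ for $km\le j\le Q$, and at least $1-4/m\ge e^{-8/m}$ for $0\le j<2km$. Consequently,

$$
Z\le3P\sum_{d\ge1}d(1-1/m)^d\le3m^2P,\qquad \Pr(\mathcal E)\ge\frac m6\,e^{-3}P .
$$

Thus $\Pr(\mathcal E)\ge Z/(18e^3m)$. The expected number of split flights is at least $Z/(18e^3)$, and

$$
\mathbb E\,\mathrm{IP}(v)-Z\ge\frac{\sqrt{k/m}}{432e^3}\,Z .
$$

Since $(\ell^3/B)^{1/4}\le24^{3/4}\sqrt{k/m}$, both inequalities of the theorem follow.

It remains to check (4). The mode satisfies $P_0\ge1/(2Q+1)\ge m^{-3}$, so $P\ge m^{-3}e^{-8k}$. Also $Z\ge(m/3)\Pr(\mathcal E)\ge P$. Using $\kappa L\le e^{7k}$, $B\le m^3$, $n\le m^3$ and $m\le e^k$, we obtain $\kappa LBn/Z\le e^{24k}$. □

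## 6. Conclusion

The relaxation of CTM(L) is not exact for fixed demand. With independently uncertain flights and an escape of bounded cost, it becomes asymptotically exact for expected delay as $B/\ell^3\to\infty$. This holds on every airspace, and the rounded plan meets every capacity. The relative gap is of order $(\ell^3/B)^{1/4}$ in the worst case. With suitably perturbed costs and larger $B$, optimal solutions of the relaxation are themselves integral for almost all delayed flights.

The constants are too large to certify plans at present sector capacities. We do not know the best dependence on $\kappa$, or whether the exponent $1/6$ in Theorem 3 can be improved. Connections between successive flights of one aircraft are outside the model.

Apart from the running time, Theorems 1–3 use only the stated properties of options. They therefore also apply to rerouting, and to other problems in which independent users share resources of large capacity.

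## Appendix A

**Proof of Lemma 2.** Put $t_r=4\sqrt{\ell v_r}$, so that $8\sqrt\ell\,\Pi(\pi)=2\,t\cdot\pi$. Let $\xi_1,\dots,\xi_n$ be independent random signs.

Replace the expectations in $\Gamma$ by an independent copy of $R$. By Jensen's inequality this does not decrease the expected supremum. Exchanging $R_f$ with its copy preserves the joint distribution, so the $f$th difference can be multiplied by $\xi_f$. Separating the two copies gives

$$
\mathbb E\sup_\pi\big[\Gamma(\pi)-2\,t\cdot\pi\big]\le2\,\mathbb E\sup_\pi\Big[\sum_f\xi_f\,g(\pi(R_f))-t\cdot\pi\Big].\tag{20}
$$

We remove $g$ one flight at a time, as in the contraction principle. Condition on everything except $\xi_f$, and let $A(\pi)$ collect the other terms. The average of the supremum over $\xi_f$ is

$$
\tfrac12\sup_{\pi,\pi'}\big[A(\pi)+A(\pi')+g(\pi(R_f))-g(\pi'(R_f))\big].
$$

The last difference is at most $|\pi(R_f)-\pi'(R_f)|$. After this replacement the absolute value can be dropped, by symmetry between $\pi$ and $\pi'$. The result is the same average with $\pi(R_f)$ in place of $g(\pi(R_f))$.

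After doing this for all flights, the supremum separates over slots. Hence (20) is at most

$$
2\sum_r\mathbb E(W_r-t_r)^+,\qquad W_r=\sum_f\xi_f\mathbf 1\{r\in R_f\}.
$$

Let $W_r^{(f)}$ be $W_r$ with flight $f$ omitted. Since $t_r-1\ge3\sqrt{\ell v_r}$,

$$
(W_r-t_r)^+\le\sum_f\mathbf 1\{r\in R_f\}\,\mathbf 1\{W_r^{(f)}\ge3\sqrt{\ell v_r}\}.
$$

The variable $W_r^{(f)}$ is centered, is independent of $R_f$, and has variance at most $2v_r$. By (6) and $\ell\le v_r$, the second indicator has expectation at most $e^{-\ell}$. Finally, $\sum_{r,f}\Pr(r\in R_f)\le nL$. □

**Proof of Lemma 3.** Fix $U$ with $m/4\le|U|\le3m/4$. Draw $S$ by pairing the elements of $[m]$ uniformly at random and choosing one element of each pair by a fair coin.

Let $Y$ count the pairs with exactly one element in $U$. Then $\mathbb EY=|U|(m-|U|)/(m-1)\ge3m/16$ and $Y\le m/2$. Hence $\Pr(Y\ge m/8)\ge1/8$.

Given the pairing, $|U|-2|U\cap S|$ is a sum of $Y$ independent signs. When $Y\ge m/8$, divide them into $k$ groups, each of size at least $m/(16k)$. A sum of $j$ signs has fourth moment at most $3j^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt j/2$ with probability at least $3/32$. Therefore

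$$
\Pr\Big(|U|-2|U\cap S|\ge\sqrt{km}/8\Big)\ge\tfrac18(3/32)^k\ge e^{-5k}.
$$

Draw $\lceil me^{5k}\rceil$ such sets independently. The probability that some $U$ is served by none of them is at most $2^me^{-m}<1$. So some choice has property 1.

Add at most $2(m-1)$ sets to obtain property 2, and then add all complements. The family has at most $6me^{5k}\le6e^{6k}$ members. □
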